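# Which Tails Must Be Known? Linear Bandits and Bootstrapping without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-armed bandit algorithm needs prior information only about the upper tail of the rewards. We show that a linear bandit algorithm can need both tails, and we find the price of knowing only one.

Suppose the arms are always available, their features are the vertices of a polytope and include an intercept, the noise is arm-dependent with finite variance, and the horizon $T$ is known. If rewards are known only to be bounded above, then on nondegenerate instances the optimal asymptotic regret is exactly the multi-armed Lai–Robbins sum restricted to the *neighbours of the optimal vertex*. Their number can be superpolynomial in the dimension. We next measure tail knowledge by two scale-free asymmetry indices. For noise classes that contain the Gaussians and are closed under positive scaling and independent sums, we obtain a trichotomy: on Gaussian instances the coefficient of $\ln T$ is controlled by the dimension, is determined by the neighbours, or is infinite.

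Finally, we prove that a known bound on the asymmetry makes the Rademacher multiplier bootstrap valid in finite samples and in any dimension, after doubling and a data-driven correction. For obliviously changing arm sets, this gives a contextual bandit algorithm with $\widetilde O(\sqrt T)$ regret under finite variance. It needs neither symmetry nor a known scale or moment bound.

## Introduction

Upper confidence bound (UCB) algorithms for contextual bandits take a tail parameter as input, and a wrong value makes them slow or unreliable. Tang et al. (2021) proposed to estimate the confidence width by the multiplier bootstrap. Their finite-sample guarantee still uses a known tail function. It also requires symmetric noise, and they describe the non-symmetric case as open. This leaves the underlying question: what must a linear bandit algorithm know about the tails? The following example shows how much can depend on the answer.

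**Example 1.** *In each round we assign $m$ jobs to $m$ servers. An arm is a perfect matching, and its feature is its incidence vector, so $d=m^2$. A matching that shares $j$ edges with the best one has a Bernoulli reward with mean $1/4+j/(2m)$.*

*A learner told that the noise is only moderately skewed can achieve regret $O(m^3\ln T)$ as $T\to\infty$. A learner told only that rewards never exceed $1$, and required to have subpolynomial regret on all such problems, must pay at least $(\tfrac38-o(1))(m-1)!\,\ln T$ on this same instance.*

The second learner has exactly the information that costs are nonnegative. Without features, that information is as good as knowing the whole range (Honda and Takemura 2015). The next example explains why features change this.

**Example 2.** *Suppose $x_4=x_1+x_2-x_3$. To bound the mean of arm 4 from above without playing it, one needs a lower bound on the mean of arm 3. A rare large loss can lower that mean by any amount without being observed. If such losses cannot be excluded, the inference is unavailable.*

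There are two challenges: *(1) to identify what remains of the linear structure when only one tail is controlled, and (2) to find a substitute for symmetry that controls both tails without bounding their size.* Our contributions are as follows. The first two concern the stationary setting of Assumption 1.

- For rewards bounded above, we determine the exact optimal coefficient of $\ln T$. It is a sum over the edges at the optimal vertex (Theorem 1).
- For any pair of bounds in $[1,\infty]$ on two asymmetry indices, we determine the optimal coefficient on Gaussian instances up to universal constants (Theorem 2). We then classify all Gaussian-containing noise classes closed under positive scaling and independent sums (Theorem 3).
- At a finite horizon, the price can be polynomial. In dimension $O(\ln T)$, knowing only an upper bound on the rewards forces regret $\Omega((1+\sigma)T^{2/3})$ for some unknown noise level $\sigma$ (Theorem 4).
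- Given a bound on the indices, we prove a dimension-free, finite-sample bootstrap inequality without symmetry (Theorem 5). It yields a contextual bandit algorithm with no other tail input (Theorem 6).

## Related Work

Earlier work falls into three lines: unknown tails, structured bandits, and bootstrapping.

**Unknown tails.** Inference on a mean is impossible without some restriction (Bahadur and Savage 1956). Ashutosh et al. (2021), Hadiji and Stoltz (2023), and Genalti and Metelli (2026) establish consequences for multi-armed bandits. Sufficient restrictions include a known upper bound (Honda and Takemura 2015), bounded kurtosis (Lattimore 2017), and truncated non-positivity (Genalti et al. 2024).

Do and Nguyen (2026) characterize adaptation in heavy-tailed bandits by a one-sided "visibility" condition that compares trimming bias with a variance term. Our upper index is a condition of the same kind. We do not claim that idea, or its role in unstructured bandits, as new. Our subject is the other tail and its interaction with the features.

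**Structured bandits.** Our lower bounds use the method of Graves and Lai (1997). Lattimore and Szepesvári (2017) found the optimal asymptotic regret of Gaussian linear bandits, and Algorithm 1 follows their pattern of estimation, verification and recovery. A sum over neighbours also governs unimodal bandits on graphs (Combes and Proutière 2014). There the graph is part of the model. Here it emerges from a linear model through missing tail information.

**Bootstrapping.** Arlot, Blanchard and Roquain (2010) gave finite-sample resampling bounds under Gaussian, symmetry or boundedness assumptions. Hao et al. (2019) and Tang et al. (2021) brought them to bandits. Under symmetry, Zinovev (2026) removes the external remainder by a fixed-point argument, and Lemma 3 uses the same self-bounding idea.

In one dimension, the link between truncated means and sub-Gaussian self-normalized sums is due to Giné, Götze and Mason (1997) and Griffin (2002). Lemma 1 is an explicit version, whose exponential form is the canonical assumption of de la Peña, Klass and Lai (2004). Panchenko (2003) gives self-normalized bounds for suprema that retain an expectation over an independent sample, whereas Theorem 5 is fully empirical.

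Noise-adaptive confidence sets for linear bandits are available given a known range or sub-Gaussian bound (Zhao et al. 2023; Jun and Kim 2024; Ramdas and Martinez-Taboada 2026). Algorithm 2 borrows the layers of Auer (2002) and Chu et al. (2011) and the weights of Zhao et al. (2023).

## Contextual Bandit Model

There are $A\ge2$ arms with known features $x_a\in\mathbb R^d$. In round $t\le T$ the learner picks $a_t$ from a set $\mathcal A_t$ and receives
$$r_t=x_{a_t}^\top\theta_*+W_{a_t,t}.$$
The variables $W_{a,t}$ are independent with mean zero. The sets $\mathcal A_t$ are fixed before play, and $T$ is known. Write $\mu_a=x_a^\top\theta_*$. The regret $\mathcal R_T$ is the expectation of the pseudo-regret $\sum_t(\max_{a\in\mathcal A_t}\mu_a-\mu_{a_t})$.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$.

**Definition 1.** *The upper asymmetry index $\kappa^+(W)$ is the least $k\in[0,\infty]$ such that*
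$$-\mathbb E\psi(\lambda W)\le k\,\mathbb E\psi(\lambda W)^2\quad\text{for all }\lambda>0.$$
*The lower index is $\kappa^-(W)=\kappa^+(-W)$.*

A large $\kappa^+$ means that rare gains can hide part of the mean. A large $\kappa^-$ means the same for rare losses. Both indices are invariant under positive scaling. Both vanish for symmetric laws, however heavy the tails.

**Lemma 1.** *Let $k<\infty$ and $K=1+k$.*

*(a) If $\kappa^-(W)\le k$, then $\mathbb E\exp(\lambda W-4K^2\lambda^2W^2)\le1$ for all $\lambda\ge0$.*

*(b) If $W_1,\dots,W_n$ are independent with $\kappa^-(W_i)\le k$, then for $t>0$,*
$$\mathbb P\Big[\sum_iW_i>t\Big(\sum_iW_i^2\Big)^{1/2}\Big]\le2e^{-t^2/(98K^2)}.$$

*(c) If $W$ has mean zero, variance $\sigma^2\in(0,\infty)$ and $\mathbb E[W^2;|W|>y]\le\sigma^2/2$, then $\kappa^\pm(W)\le\sqrt2\,y/\sigma$.*

**Remark:** Part (c) gives $\kappa^\pm(W)\le3\,\mathbb E|W|^3/\sigma^3$. It also shows that Assumptions 1 and 2 of Tang et al. (2021), which they use for asymptotic accuracy, already bound both indices.

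The following assumption is in force for Lemma 2 and Theorems 1–3.

**Assumption 1.** *All arms are always available. The rewards of arm $a$ are i.i.d. with law $P_a$ and finite variance $\sigma_a^2$. The features are distinct vertices of their convex hull. There is an intercept, that is, a vector $z$ with $x_a^\top z=1$ for all $a$.*

Write $b\sim a$ if $[x_a,x_b]$ is an edge of the hull. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. An instance is *regular* if it has a unique optimal arm $a^*$ and every $\sigma_a$ is positive.

A *class* of instances restricts the reward or noise laws, and places no other restriction on $\theta_*\in\mathbb R^d$. A policy is *consistent* on a class if $\mathcal R_T=o(T^\varepsilon)$ for every $\varepsilon>0$ and every instance in the class.

## Certification Algorithmic Framework

Our asymptotic upper bounds share one algorithm, which uses tail knowledge only through two oracles. Put $L=\ln T$, $n_0=\lceil\sqrt L\rceil$ and $\eta=L^{-1/8}$.

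**Algorithm 1.** Each step uses fresh rewards.

1. *Estimate.* Pull each arm $n_0$ times. Let $\hat\mu_a$ be the sample mean, let $\hat s_a$ be the sample variance plus $\eta$, and let $\hat a$ maximize $\hat\mu_a$.
2. *Certify.* Run the oracle `Certify`. If it rejects, go to Step 4.
3. *Commit.* Pull $\hat a$ repeatedly. Go to Step 4 at the first $n$ with $|\sum_{i\le n}(r_i-\hat\mu_{\hat a})|>\eta(n+n_0)/2$.
4. *Fall back.* Give every arm the score $+\infty$. Repeatedly select an arm of largest score. On its $j$-th selection, pull it $2^j$ times and compute the oracle bound $U_{2^j}$ from this batch alone. Replace its score by the smaller of the old score and this bound.

**Definition 2.** *The oracles are sound for a class if the following hold on every instance in it.*

- *`Certify` makes $O(L\ln L)$ pulls. If $\hat a$ is suboptimal and $|\hat\mu_{\hat a}-\mu_{\hat a}|\le\eta$, it accepts with probability at most $1/T$, conditionally on Step 1.*
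- *For $n$ rewards of an arm with mean $\mu$, we have $\mathbb P[U_n<\mu]\le T^{-2}$. For each $\varepsilon>0$, we have $\mathbb P[U_n\ge\mu+\varepsilon]\le CL/n$ with $C$ independent of $n$ and $T$.*

**Lemma 2.** *With sound oracles, Algorithm 1 is consistent. If $\mathcal R_T^{\rm cert}$ is the expected regret of Step 2, then on each instance*
$$\mathcal R_T\le\mathcal R_T^{\rm cert}+O(L)\,\mathbb P[\text{reject}]+o(L).$$

**Remark:** All proofs, including the construction of the oracles, are in the supplementary material below.

## Regret under Partial Tail Knowledge

### Rewards Bounded Above

For a law $P$ on $(-\infty,1]$ and $m<1$, define
$$\mathcal K_{\inf}(P,m)=\max_{0\le\xi\le1}\mathbb E_{r\sim P}\ln\Big(1-\xi+\xi\,\frac{1-r}{1-m}\Big).$$
This is the divergence in the optimal multi-armed coefficient $\sum_{b\ne a^*}\Delta_b/\mathcal K_{\inf}(P_b,\mu^*)$ of Honda and Takemura (2015).

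**Theorem 1.** *Consider the class of all finite-variance reward laws on $(-\infty,1]$. On every regular instance, every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\ge\sum_{b\sim a^*}\frac{\Delta_b}{\mathcal K_{\inf}(P_b,\mu^*)}.$$
*One consistent policy attains this value as a limit on all regular instances.*

**Remark:** To first order, the only use of the linear model is that a locally optimal vertex is globally optimal. Each neighbour must be explored as though it shared nothing with the other arms.

In Example 1, matchings that differ by one cycle are adjacent, so $a^*$ has at least $(m-1)!$ neighbours. There $\mathcal K_{\inf}$ is the Bernoulli divergence, which is at most $16\Delta_b^2/3$. Each neighbour therefore contributes at least $3/8$.

### Bounds on the Asymmetry

Let $\mathcal Z(k_+,k_-)$ consist of all mean-zero, finite-variance noise laws with $\kappa^\pm\le k_\pm$. Put $K_\pm=1+k_\pm$ and, with $1/\infty=0$,
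$$J(u,s)=\frac{u^2}{s+u^2}\times\begin{cases}K_+^{-2},&u\ge0,\\K_-^{-2},&u<0.\end{cases}$$
For a regular instance let
$$\Theta=\Big\{\theta:\ x_{a^*}^\top\theta=\mu^*\le\max_{b\ne a^*}x_b^\top\theta\Big\},$$
$$c^*=\inf\Big\{\sum_{a\ne a^*}n_a\Delta_a:\ n\ge0,\ \ \sum_{a\ne a^*}n_aJ(x_a^\top\theta-\mu_a,\sigma_a^2)\ge1\ \ \forall\theta\in\Theta\Big\}.$$
Also put $g_a=\Delta_a+\sigma_a^2/\Delta_a$ for $a\ne a^*$.

**Theorem 2.** *Consider the class with noise in $\mathcal Z(k_+,k_-)$.*

*(a) If $k_+<\infty$, one consistent policy has $\limsup\mathcal R_T/\ln T\le17c^*$ on every regular instance. Moreover,*
$$c^*\le\min\Big\{d\,\max(K_+,K_-)^2\max_{a\ne a^*}g_a,\ \ K_+^2\sum_{b\sim a^*}g_b\Big\}.\tag{1}$$

*(b) If $k_+,k_-\in[1,\infty]$, every consistent policy has $\liminf\mathcal R_T/\ln T\ge c^*/50$ on every regular instance with Gaussian noise.*

**Remark:** In Example 1, Lemma 1(c) gives $\kappa^\pm\le3$. The smallest gap is $1/m$, so (1) gives $c^*=O(m^3)$.

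### A Trichotomy

Call a set of mean-zero, finite-variance laws a *cone* if it contains $\mathcal N(0,1)$ and is closed under positive scaling and independent sums. For cones, no other kind of information can replace the indices.

**Theorem 3.** *Let the noise range over a cone $\mathcal Z$, and put $k_\pm=\sup_{W\in\mathcal Z}\kappa^\pm(W)$.*

*(i) If $k_+$ and $k_-$ are finite, one consistent policy satisfies, on every regular instance,*
$$\limsup\frac{\mathcal R_T}{\ln T}\le17\,d\max(K_+,K_-)^2\max_{a\ne a^*}g_a.$$

*(ii) If $k_+<\infty=k_-$, every consistent policy satisfies, on every regular Gaussian instance,*
$$\liminf\frac{\mathcal R_T}{\ln T}\ge\sum_{b\sim a^*}\frac{2\sigma_b^2}{\Delta_b}.$$
*One consistent policy has $\limsup\mathcal R_T/\ln T\le17K_+^2\sum_{b\sim a^*}g_b$ on every regular instance.*

*(iii) If $k_+=\infty$, every consistent policy has $\mathcal R_T/\ln T\to\infty$ on every regular Gaussian instance.*

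**Remark:** The bounds in (ii) match up to a factor $17K_+^2$ when $\Delta_b\le\sigma_b$ for all neighbours. All three cases occur:

- Symmetric laws fall under (i), as do laws whose kurtosis is at most a fixed constant $\ge3$.
- Gaussian noise minus independent centred compound Poisson losses falls under (ii).
- Sub-Gaussian laws with an unspecified parameter fall under (iii), in line with Ashutosh et al. (2021).

### A Finite-Horizon Separation

**Theorem 4.** *For each $T\ge2$ there is a fixed arm set in the unit ball of dimension $O(\ln T)$ with the following property. For every policy there is an instance with $\|\theta_*\|\le1$, rewards at most $1$, and largest variance $\sigma^2<\infty$, on which*
$$\mathcal R_T\ge(1+\sigma)T^{2/3}/40.$$

**Remark:** With known constant bounds on both indices instead, Theorem 6 gives $\widetilde O((1+\sigma)\sqrt T)$ on this arm set for all $\sigma$ at once.

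## Bootstrapping Algorithm

We now drop Assumption 1. Arm sets and noise laws may change over time.

### Non-Asymptotic Validity without Symmetry

For $X=(X_{ij})\in\mathbb R^{n\times m}$ and independent Rademacher signs $w_i$, define
$$R(X)=\mathbb E_w\max_j\sum_iw_iX_{ij},\qquad v(X)=\max_j\Big(\sum_iX_{ij}^2\Big)^{1/2}.$$

**Theorem 5.** *Suppose the rows of $X$ are independent and $\kappa^-(X_{ij})\le k$ for all $i,j$. Then for every $\alpha\in(0,1)$,*
$$\mathbb P\Big[\max_j\sum_iX_{ij}>2R(X)+37(1+k)\sqrt{\ln(3/\alpha)}\;v(X)\Big]\le\alpha.$$
*For any $k>0$, the factor $2$ cannot be lowered, whatever coefficient depending on $k$ and $\alpha$ multiplies $v$.*

*The linear dependence on $k$ is necessary for each individual law. If $\kappa^-(W)>k>16$, some number of i.i.d. copies satisfies $\sum_iW_i>(k/16-1)(\sum_iW_i^2)^{1/2}$ with probability at least $3/4$.*

**Remark:** Dependence within a row is arbitrary, and $m$ is unrestricted. The asymmetry multiplies only the one-dimensional term $v$. This answers the non-symmetric question of Tang et al. (2021) up to constant factors. The threshold is not asymptotically exact.

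### Quantile Bootstrapping Algorithm Design

Assume $\|x_a\|\le1$, $\|\theta_*\|\le1$ and $\kappa^\pm(W_{a,t})\le k$, with $k$ known. Put
$$K=1+k,\qquad\beta=37K\sqrt{\ln(3/\alpha)},\qquad\gamma=\sqrt{\min\{2\ln(2A),d\}},\qquad\Gamma=2\gamma+\beta.$$

Consider a deterministic list of pulls with weights $\omega_i\in(0,1]$. Write $\phi_i=\omega_ix_{a_i}$ and $y_i=\omega_ir_i=\phi_i^\top\theta_*+\epsilon_i$. For $h>0$ define
$$V=hI+\sum_i\phi_i\phi_i^\top,\qquad\hat\theta=V^{-1}\sum_i\phi_iy_i,\qquad\hat\epsilon_i=y_i-\phi_i^\top\hat\theta.$$
Let $c_{ia}=x_a^\top V^{-1}\phi_i/\|x_a\|_{V^{-1}}$, with $0/0=0$. The bootstrap radius is $\rho=2F(\hat\epsilon)+2\sqrt h$, where
$$F(e)=2\,\mathbb E_w\max_a\Big|\sum_iw_ic_{ia}e_i\Big|+\beta\max_a\Big(\sum_ic_{ia}^2e_i^2\Big)^{1/2}.$$

**Lemma 3.** *Suppose $\|\phi_i\|_{V^{-1}}^2\le h\le1/(4\Gamma^2)$ for all $i$. With probability at least $1-\alpha$, every arm satisfies $|x_a^\top(\hat\theta-\theta_*)|\le\rho\|x_a\|_{V^{-1}}$, and*
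$$\rho\le3\min\{\Gamma\|\epsilon\|_\infty,\ (2+\beta)\sqrt h\,\|\epsilon\|_2\}+3\sqrt h.$$

**Algorithm 2.** Put $H=\lceil\log_4T\rceil$ and $\alpha=\delta/((H+1)(T+1))$. For $\ell=0,\dots,H$, layer $\ell$ keeps its own list of weighted pulls and computes $V_\ell,\hat\theta_\ell,\rho_\ell$ with $h_\ell=4^{-\ell}/(4\Gamma^2)$. In round $t$, set $\mathcal B=\mathcal A_t$ and visit the layers in order:

1. If some $a\in\mathcal B$ has $\|x_a\|^2_{V_\ell^{-1}}>h_\ell$, play it. Record the pull in layer $\ell$ with weight $\sqrt{h_\ell}/\|x_a\|_{V_\ell^{-1}}$, and end the round.
2. Otherwise, delete every $a\in\mathcal B$ with $x_a^\top\hat\theta_\ell<\max_{b\in\mathcal B}x_b^\top\hat\theta_\ell-2\rho_\ell\sqrt{h_\ell}$, and pass to the next layer.

If all layers are passed, play a remaining arm and record nothing. Among eligible arms, always choose the one with the smallest label.

**Theorem 6.** *Under the assumptions of this subsection, with probability at least $1-\delta$ the pseudo-regret of Algorithm 2 is*
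$$\widetilde O\Big(\min\Big\{(\gamma+K)\sqrt{dT}\max_t|W_{a_t,t}|,\ \ Kd\Big(\sum_tW_{a_t,t}^2\Big)^{1/2}\Big\}+d(\gamma+K)^2\Big),$$
*where $\widetilde O$ hides factors polylogarithmic in $T,d,K,1/\delta$.*

**Remark:** Take $\delta=1/T$. If all variances are at most an unknown $\sigma^2$, the leading term of $\mathcal R_T$ is $\widetilde O(Kd\sigma\sqrt T)$. If the noise is $\sigma$-sub-Gaussian, it is $\widetilde O((\gamma+K)\sigma\sqrt{dT})$, so asymmetry of order $\gamma$ does not change the rate. For comparison, Tang et al. (2021) obtain $O(A\sqrt T\ln^2T)$ for symmetric sub-Gaussian noise with a known tail function.

## Conclusion

Control of the upper tail suffices to compare an arm with its neighbours. Extrapolation through the features can require the lower tail as well. We gave the exact cost of lacking it for rewards bounded above, classified all noise cones, and showed that bounded asymmetry can replace symmetry in the multiplier bootstrap.

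The asymptotic results use a known horizon and an unrestricted parameter, and the lower bounds in Theorems 2 and 3 concern Gaussian instances. Theorem 6 does not cover adaptively chosen arm sets. We have not optimized constants, studied computational cost, or run experiments.

## Supplementary Material: Proofs

We repeatedly use two elementary facts. The first is $|\psi(y)-y|\le y^2/4$. For the second, let $X,X'$ be i.i.d., let $g$ be a real statistic and let $E$ be a measurable set. By symmetry,
$$\mathbb P[X\in E]^2\le2\,\mathbb P[X\in E,\ g(X')\le g(X)].\tag{2}$$

### Proof of Lemma 1

(a) Put $y=2K\lambda W$, $c=1/(2K)$ and $\zeta=c(\psi(y)-k\psi(y)^2)$. Then $|\zeta|\le|\psi(y)|/2\le1/2$, so
$$\ln(1+\zeta)\ge\zeta-\zeta^2\ge c\psi(y)-\tfrac34\psi(y)^2\ge cy-y^2.$$
The last step is checked separately for $|y|\le1$, $y>1$ and $y<-1$, using $c\le1/2$. Exponentiate and use $\mathbb E\zeta\le0$.

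(b) Let $S=\sum_iW_i$ and $v=(\sum_iW_i^2)^{1/2}$. Primes denote an independent copy. Fix $\ell>0$. If $S>7K\sqrt\ell\,v$ and $v'\le v$, then $v>0$ and one of the following holds.

- $S'>4K\sqrt\ell\,v$ and $v'\le v$. Condition on the first sample and apply (a) and Markov's inequality with $\lambda=\sqrt\ell/(2Kv)$. The probability is at most $e^{-\ell}$.
- $S-S'>\sqrt{2\ell}\,(v+v')$. The differences $W_i-W_i'$ are independent and symmetric, and their Euclidean norm is at most $v+v'$. Hoeffding's inequality, conditionally on their magnitudes, bounds the probability by $e^{-\ell}$.

By (2), $\mathbb P[S>7K\sqrt\ell\,v]\le2e^{-\ell/2}$.

(c) If $\lambda\le1/y$, then $|\mathbb E\psi(\lambda W)|\le\lambda^2\sigma^2/4$ and $\mathbb E\psi(\lambda W)^2\ge\lambda^2\sigma^2/2$. Their ratio is at most $1/2$, which suffices because $y^2\ge\sigma^2/2$.

If $\lambda>1/y$, monotonicity gives $\mathbb E\psi(\lambda W)^2\ge\sigma^2/(2y^2)$. By Cauchy–Schwarz the ratio is at most $(\mathbb E\psi(\lambda W)^2)^{-1/2}\le\sqrt2y/\sigma$. ∎

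### Proof of Lemma 2

Step 1 costs $O(\sqrt L)$. Let $E_1=\{\max_a|\hat\mu_a-\mu_a|\le\eta/4\}$. Chebyshev's inequality gives
$$\mathbb P[E_1^c]=O(L^{-1/4}),\qquad\mathbb P[\hat a\text{ is suboptimal}]=O(L^{-1/2}).\tag{3}$$

*Step 3.* Regret arises only if $\hat a$ is suboptimal. If also $|\hat\mu_{\hat a}-\mu_{\hat a}|\le\eta$, the step is reached with probability at most $1/T$, which contributes $O(1)$.

Otherwise let $S_n=\sum_{i\le n}(r_i-\mu_{\hat a})$. Remaining in the step after $n\ge2n_0$ pulls requires $|S_n|\ge\eta n/4$, which has probability $O(1/(\eta^2n))$. Summing over $n\le T$, the conditional expected length is $O(L^{5/4})$. By (3) the contribution is $O(L^{3/4})$.

*Probability of Step 4.* On $E_1$, leaving Step 3 requires $|S_n|\ge\eta(n+n_0)/4$ for some $n$. By the Hájek–Rényi inequality, this has probability at most
$$16\sigma_{\hat a}^2\eta^{-2}\sum_{n\ge1}(n+n_0)^{-2}=o(1).$$
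So Step 4 is reached with probability at most $\mathbb P[\text{reject}]+o(1)$.

*Cost of Step 4.* The score of a fixed optimal arm falls below $\mu^*$ with probability at most $1/T$. Otherwise, a suboptimal arm is selected a $(j+1)$-th time only if its first $j$ batches all gave bounds at least $\mu^*$. The batches are independent, so its expected number of pulls is at most
$$1+\sum_{j\ge0}2^{j+1}\prod_{i=1}^j\min\{1,CL2^{-i}\}=O(L).$$

This proves the bound. Since $\mathcal R^{\rm cert}_T=O(L\ln L)$, the policy is consistent. ∎

We also note that, by (3), the event $E_1^c$ contributes $o(L)$ to $\mathcal R^{\rm cert}_T$.

### Two Tools

**Lemma 4.** *Fix a consistent policy and a regular instance on which $\liminf\mathcal R_T/\ln T$ is finite. This liminf equals $\sum_{a\ne a^*}n_a\Delta_a$ for some $n\ge0$ with the following property. If $(Q_a)$ is an instance in the class with $Q_{a^*}=P_{a^*}$, with all $\mathrm{KL}(P_a\|Q_a)$ finite, and with $a^*$ suboptimal, then*
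$$\sum_{a\ne a^*}n_a\mathrm{KL}(P_a\|Q_a)\ge1.$$

*Proof.* Let $N_a$ count the pulls of $a$. Choose a subsequence attaining the liminf along which $\mathbb EN_a/\ln T\to n_a$ for all $a\ne a^*$. The chain rule and data processing (Garivier, Ménard and Stoltz 2019) give
$$\sum_a\mathbb E_P[N_a]\,\mathrm{KL}(P_a\|Q_a)\ge\frac{\mathbb E_PN_{a^*}}{T}\ln\frac{T}{\mathbb E_QN_{a^*}}-\ln2.$$
By consistency the right side is at least $(1-o(1))\ln T$. ∎

**Lemma 5.** *(a) If some $b\ne a$ has $x_b^\top\theta\ge x_a^\top\theta$, then so does some $b\sim a$. The same holds with strict inequalities.*

*(b) In a regular instance, let $b\sim a^*$ and $m>\mu^*$. There is a parameter under which $a^*$ keeps its mean, $b$ has mean $m$, and every other mean decreases.*

*Proof.* For (a), the vector $x_b-x_a$ is a nonzero nonnegative combination of the edge directions at $x_a$ (Ziegler 1995, Lemma 3.6).

For (b), the edge is an exposed face, and the intercept makes every affine function of the features linear. So there is a vector $q$ with $x_a^\top q=0$ for $a\in\{a^*,b\}$ and $x_a^\top q<0$ otherwise. The parameter
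$$\theta_*+s(\mu^*z-\theta_*)+Mq$$
shifts the mean of arm $a$ by $s\Delta_a+Mx_a^\top q$. Take $s=(m-\mu_b)/\Delta_b$ and $M$ large. ∎

### Proof of Theorem 1

Regularity implies $\mu^*<1$.

*Lower bound.* Fix $b\sim a^*$ and $p\in(0,1)$. Under $P_b$ put $Y=(1-r)/(1-\mu^*)$, so that $\mathbb EY>1$. Let $\xi\in(0,1]$ attain $\mathcal K_{\inf}(P_b,\mu^*)$, and put $D=1-\xi+\xi Y$. The first-order optimality conditions, in the directions of $0$ and $1$, give
$$\mathbb E[1/D]\le1,\qquad\mathbb E[Y/D]\le1.$$

Following Honda and Takemura, let $Q$ be the measure $dP_b/D$ with its missing mass placed at $r=1$. Its mean is at least $\mu^*$. Its variance is finite because $Y^2/D\le Y/\xi$. The law $Q_b=(1-p)Q+p\delta_1$ has some mean $m>\mu^*$, and
$$\mathrm{KL}(P_b\|Q_b)\le\mathcal K_{\inf}(P_b,\mu^*)-\ln(1-p).$$

Take the parameter from Lemma 5(b), and let $u_a<0$ be the shift of each remaining suboptimal arm. The law $Q_a=(1-p)P_a+p\delta_{\mu_a+u_a/p}$ belongs to the class and has the required mean. Its divergence from $P_a$ is at most $-\ln(1-p)$.

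Apply Lemma 4 and let $p\to0$. We get $n_b\mathcal K_{\inf}(P_b,\mu^*)\ge1$ for every $b\sim a^*$.

*The oracle $U_n$.* With $B=(n/L)^{1/4}$, set
$$U_n=\frac1n\sum_i\max\{r_i,1-B\}+\frac1B.$$
Clipping can only raise the mean, and $1/B=B\sqrt{L/n}$. So Hoeffding's inequality gives $\mathbb P[U_n<\mu]\le T^{-2}$.

Once $n/L$ exceeds a constant depending on the law and $\varepsilon$, the clipping bias plus $1/B$ is at most $\varepsilon/2$. Chebyshev's inequality then gives the second requirement. For smaller $n/L$ that requirement is trivial.

*The oracle `Certify`.* Put $m=\hat\mu_{\hat a}-\eta<1$, and let $\xi_1,\xi_2,\dots$ enumerate the rationals in $(0,1)$. Pull each $b\sim\hat a$ until
$$\sum_j2^{-j}\prod_i\Big(1-\xi_j+\xi_j\frac{1-r_i}{1-m}\Big)\ge T.$$
Reject if some neighbour needs more than $L\ln L$ pulls. Otherwise accept.

Suppose $\hat a$ is suboptimal and $\mu_{\hat a}\ge m$. By Lemma 5(a), some neighbour has mean above $m$. Its process is a nonnegative supermartingale starting at $1$, so it reaches $T$ with probability at most $1/T$. Thus the oracle is sound.

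*Cost.* Fix $b\sim a^*$. By concavity in $\xi$ and dominated convergence, we can choose $j$ and $m_0<\mu^*$ such that
$$f=\mathbb E_{P_b}\ln\Big(1-\xi_j+\xi_j\frac{1-r}{1-m_0}\Big)>0$$
is arbitrarily close to $\mathcal K_{\inf}(P_b,\mu^*)$.

On $E_1$ and for large $T$, we have $\hat a=a^*$ and $m\ge m_0$. The number of pulls of $b$ is then at most the first passage time above $L+j\ln2$ of a random walk with drift $f$. By the elementary renewal theorem for walks with positive drift (Gut 2009, Chapter 3), this time has mean $(1+o(1))L/f$.

Markov's inequality now gives $\mathbb P[\text{reject}]\to0$, and Lemma 2 completes the proof. ∎

### Proof of Theorem 2

*The bound (1).* For $\theta\in\Theta$ write $u_a=x_a^\top\theta-\mu_a$. By Lemma 5(a), some neighbour $b$ has $u_b\ge\Delta_b$. So the allocation $n_b=K_+^2g_b/\Delta_b$ on the neighbours is feasible, which gives the second bound.

For the first bound, apply the Kiefer–Wolfowitz theorem to the vectors $(x_a-x_{a^*})/\Delta_a$, $a\neq a^*$. It gives a probability vector $\pi$ such that, for all $\theta\in\Theta$,
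$$M^2:=\max_{a\ne a^*}\frac{u_a^2}{\Delta_a^2}\le d\sum_{a\ne a^*}\pi_a\frac{u_a^2}{\Delta_a^2}.$$
Since $M\ge1$, we have $\sigma_a^2+u_a^2\le M^2(\sigma_a^2+\Delta_a^2)$. Hence $n_a=d\max(K_+,K_-)^2\pi_ag_a/\Delta_a$ is feasible.

*The oracle $U_n$.* Let $\bar r$ and $\bar s$ be the mean and variance of the empirical law of the batch, and put $t=10K_+\sqrt{\ln(2T^2)}$. Set $U_n=\bar r+t\sqrt{2\bar s/n}$ if $n\ge2t^2$, and $U_n=\infty$ otherwise.

Apply Lemma 1(b) to the negated noise. Except with probability $T^{-2}$, either $\mu\le\bar r$ or
$$n(\mu-\bar r)^2\le t^2\big(\bar s+(\mu-\bar r)^2\big).$$
In both cases $\mu\le U_n$. The second requirement follows from Chebyshev's inequality for $\bar r$ and Markov's inequality for $\bar s$.

*The oracle `Certify`.* Put $\hat u_a=x_a^\top\theta-\hat\mu_a$ and
$$\hat\Theta=\Big\{\theta:\ |\hat u_{\hat a}|\le\eta,\ \ \max_{b\ne\hat a}x_b^\top\theta\ge x_{\hat a}^\top\theta\Big\}.$$
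Let $\hat n\ge0$ minimize $\sum_{a\ne\hat a}n_a(\hat\mu_{\hat a}-\hat\mu_a)$ subject to $\sum_{a\ne\hat a}n_aJ(\hat u_a,\hat s_a)\ge1$ on $\hat\Theta$. Reject if there is no minimizer or if $\max_a\hat n_a>\ln L$.

Otherwise, pull each $a\ne\hat a$ exactly $N_a=\lceil17L\hat n_a\rceil+n_0$ times. Let $K_a$ be $K_+$ or $K_-$ according to the sign of $\hat u_a$, and define
$$\lambda_a=\frac{\hat u_a}{8K_a^2(\hat s_a+\hat u_a^2)},$$
$$G(\theta)=\sum_{a\ne\hat a}\sum_{i\le N_a}\Big[\lambda_a(x_a^\top\theta-r_{a,i})-4K_a^2\lambda_a^2(x_a^\top\theta-r_{a,i})^2\Big].$$
Terms with $K_a=\infty$ are zero. Accept if $G\ge L$ throughout $\hat\Theta$.

For fixed $\theta$, the numbers $\lambda_a$ and $N_a$ are determined by Step 1. So Lemma 1(a) gives $\mathbb E[e^{G(\theta_*)}\mid\text{Step 1}]\le1$. If $\hat a$ is suboptimal and $|\hat\mu_{\hat a}-\mu_{\hat a}|\le\eta$, then $\theta_*\in\hat\Theta$. Soundness follows from Markov's inequality.

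*Cost.* Fix an allocation $n^\circ$ that is feasible for $c^*$. Put $\tau=\max\{1,\max_a\hat s_a/\sigma_a^2\}$. Then $\mathbb E\tau\to1$, and $J(u,\hat s_a)\ge J(u,\sigma_a^2)/\tau$.

Work on $E_1$ with $T$ large, so that $\hat a=a^*$. For $\theta\in\hat\Theta$, the vector $\theta'=\theta-(x_{a^*}^\top\theta-\mu^*)z$ lies in $\Theta$, and
$$|\hat u_a-(x_a^\top\theta'-\mu_a)|\le2\eta.$$
Since $J(\cdot,\sigma_a^2)$ is Lipschitz, the allocation $(1+O(\eta))\tau n^\circ$ satisfies the estimated constraints. The estimated gaps are positive and the feasible set is closed, so $\hat n$ exists, and
$$\sum_a\hat n_a\Delta_a\le(1+O(\eta))\,\tau\sum_an_a^\circ\Delta_a.$$
Thus $\limsup\mathcal R_T^{\rm cert}/L\le17c^*$, and $\hat n$ is bounded in probability.

*Acceptance.* Let $e_a$ and $f_a$ be the averages of $\hat\mu_a-r_{a,i}$ and of its square. Arm $a$ contributes to $G(\theta)$ the amount
$$N_a\Big[\tfrac1{16}J(\hat u_a,\hat s_a)+\lambda_ae_a-4K_a^2\lambda_a^2(2\hat u_ae_a+f_a-\hat s_a)\Big].$$
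We have $K_a^2|\lambda_a|\le1/(16\sqrt{\hat s_a})$ and $K_a^2|\lambda_a\hat u_a|\le1/8$. So, uniformly in $\theta$, the last two terms in the bracket total at most
$$|e_a|/\sqrt{\hat s_a}+|f_a-\hat s_a|/\hat s_a$$
in absolute value. This tends to zero in probability, since $N_a\ge n_0\to\infty$.

Therefore $\inf_{\hat\Theta}G\ge\frac{17}{16}L-o_{\mathbb P}(L)$, and $\mathbb P[\text{reject}]\to0$. Lemma 2 proves (a).

*Part (b).* We claim that, for all $u\in\mathbb R$ and $\sigma>0$,
$$\inf_{W\in\mathcal Z(k_+,k_-)}\mathrm{KL}\big(\mathcal N(0,\sigma^2)\,\big\|\,\mathrm{law}(u+W)\big)\le50J(u,\sigma^2).\tag{4}$$
Given (4), take $\theta\in\Theta$, apply Lemma 4 with the parameter $\theta_*+t(\theta-\theta_*)$, and let $t\downarrow1$. This shows that $50n$ is feasible for $c^*$, which proves (b).

By reflection it suffices to prove (4) for $u>0$. Put $s^2=\sigma^2+u^2$.

Suppose $k_+<4$. If $u\le\sigma$, take $W\sim\mathcal N(0,\sigma^2)$. Otherwise take $W\sim\frac12\mathcal N(-u,\sigma^2)+\frac12\mathcal N(u,\sigma^2)$. Both laws are symmetric, and the divergence is at most $2u^2/s^2\le50J(u,\sigma^2)$.

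Now let $k$ be finite with $4\le k\le k_+$, and put $p=4u^2/(ks)^2\le1/4$. Let $W$ equal $Y\sim\mathcal N(-u,\sigma^2)$ with probability $1-p$, and equal $D=(1-p)u/p$ otherwise. Then $\mathbb EW=0$, and the divergence is at most
$$-\ln(1-p)\le\frac{9u^2}{(1+k)^2s^2}.$$
Taking $k=k_+$, or $k\to\infty$ if $k_+=\infty$, gives (4). It remains to check that $\kappa^+(W)\le k$ and $\kappa^-(W)\le1$.

Put $q=\mathbb E\psi(\lambda Y)^2$. We first show that
$$0\le-\mathbb E\psi(\lambda Y)\le3(u/s)\sqrt q.\tag{5}$$
The left inequality holds because $\psi$ is odd and increasing. For $u\ge\sigma$, the right one follows from Cauchy–Schwarz.

For $u<\sigma$, compare $Y$ with $\mathcal N(0,\sigma^2)$. The Lipschitz property of $\psi$ and the total variation distance give $-\mathbb E\psi(\lambda Y)\le\min\{\lambda u,u/\sigma\}$. Also $q\ge0.3\min\{\lambda\sigma,1\}^2$, since $\mathbb P[|Y|\ge\sigma]\ge0.3$. Together with $s\le\sqrt2\sigma$, these prove (5).

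If $\lambda D\ge1$, then $\mathbb E\psi(\lambda W)^2=(1-p)q+p$ and $\mathbb E\psi(\lambda W)\le p$. By (5),
$$-\mathbb E\psi(\lambda W)\le\tfrac32k(1-p)\sqrt{pq}\le k\,\mathbb E\psi(\lambda W)^2.$$

If $\lambda D<1$, then
$$\mathbb E\psi(\lambda W)=(1-p)\,\mathbb E[\psi(\lambda Y)-\lambda Y]\in[0,\lambda^2s^2/4],$$
while $\mathbb E\psi(\lambda W)^2\ge p\lambda^2D^2\ge\lambda^2s^2$. Both index bounds therefore hold for every $\lambda$. ∎

### Proof of Theorem 3

The upper bounds follow from Theorem 2(a), since $\mathcal Z\subseteq\mathcal Z(k_+,k_-)$.

Suppose $k_+=\infty$, and fix $u,\sigma>0$. We show that
$$\inf_{W\in\mathcal Z}\mathrm{KL}\big(\mathcal N(0,\sigma^2)\,\big\|\,\mathrm{law}(u+W)\big)=0.\tag{6}$$
After rescaling, $\mathcal Z$ contains laws with $-\mathbb E\psi(W)=kq$, where $q=\mathbb E\psi(W)^2>0$ and $k$ is arbitrarily large. Cauchy–Schwarz gives $q\le k^{-2}$.

Let $S$ be the sum of $n=\lceil1/(q\sqrt k)\rceil$ independent copies, and put $m=nkq\ge\sqrt k$. The probability that some summand is clipped is at most $nq$, and so is the variance of the clipped sum. Since $nq\to0$ as $k\to\infty$, the variable $\zeta=u(S+m)/m$ tends to zero in probability.

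The noise $(u/m)S+\mathcal N(0,\sigma^2)$ belongs to $\mathcal Z$, and adding $u$ to it gives $\zeta+\mathcal N(0,\sigma^2)$. Restrict this mixture to $|\zeta|\le\varepsilon$ and use convexity of the divergence. The divergence is then at most
$$-\ln\mathbb P[|\zeta|\le\varepsilon]+\frac{\varepsilon^2}{2\sigma^2}.$$
This proves (6). By reflection, (6) holds for $u<0$ when $k_-=\infty$.

For (ii), use Lemma 5(b). Shift the Gaussian law of arm $b$, and hide all the decreases by (6). Lemma 4, with the new mean of $b$ decreasing to $\mu^*$, gives $n_b\ge2\sigma_b^2/\Delta_b^2$.

For (iii), the parameter $2\mu^*z-\theta_*$ raises each suboptimal mean by $2\Delta_a$. By (6) all these shifts can be hidden, so no finite $n$ satisfies Lemma 4. ∎

*The example for case (ii).* Let $W$ be a Gaussian minus an independent centred compound Poisson variable with nonnegative, square-integrable jumps. These laws form a cone. By scale invariance it suffices to bound the ratio defining $\kappa^+$ at $\lambda=1$.

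Put $q=\mathbb E\psi(W)^2$. If $q\ge1/4$, the ratio is at most $2$ by Cauchy–Schwarz. Otherwise, let $\nu$ be the rate of jumps larger than $1$, and let $W_1$ be the centred part of $W$ without them. When no such jump occurs, $W\ge W_1$. Hence
$$-\mathbb E\psi(W)\le\mathrm{Var}(W_1)/4+2\nu.$$

For $|t|\le1$ we have $1-\mathbb E\cos(tW)\le2q$, so $-\ln|\mathbb Ee^{itW}|\le4q$. Average the Lévy–Khintchine formula over $t\in[0,1]$ and use $1-\sin y/y\ge\min\{y^2,1\}/7$. This gives $\mathrm{Var}(W_1)+\nu\le28q$, so $k_+\le56$.

Finally, take $W=\nu-\mathrm{Poisson}(\nu)$ and $\lambda=\nu^{-1/2}$ with $\nu\to0$. Then $\mathbb E\psi(\lambda W)\sim\sqrt\nu$ and $\mathbb E\psi(\lambda W)^2\sim2\nu$, so $k_-=\infty$.

### Proof of Theorem 4

Choose $\lceil8T^{2/3}\rceil$ unit vectors $u_a$ with pairwise inner products at most $1/2$. Normalized random sign vectors provide these in dimension $O(\ln T)$. Let $x_a=(u_a,1)/\sqrt2$, add the arm $x_0=0$ with reward $0$, and put $\Delta=1/8$.

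In the base instance $\theta_*=\sqrt2(0,-\Delta)$ and there is no noise. Let $N$ count the pulls of nonzero arms. If $\mathbb EN\ge T^{2/3}$, the base instance proves the claim. Otherwise, some nonzero arm $a$ is ever pulled with probability at most $1/8$.

Now take $\theta_*=\sqrt2(4\Delta u_a,-3\Delta)$, which has norm below $1$. Arm $a$ pays $\Delta$ deterministically. Each other nonzero arm $b$ has mean $-\Delta-s_b$ for some $s_b\in[0,6\Delta]$. Let it pay $-\Delta-s_b/p$ with probability $p=1/(8T^{2/3})$, and $-\Delta$ otherwise. Then $\sigma^2\le36\Delta^2/p=4.5\,T^{2/3}$.

Couple the two runs. They agree unless the base run pulls $a$ or one of its pulls meets a rare loss. This has probability at most $1/8+p\,\mathbb EN\le1/4$. So in the second instance $\mathcal R_T\ge3T/32$, while $1+\sigma\le3.2\,T^{1/3}$. ∎

### Proof of Theorem 5

Let $X'$ be an independent copy of $X$, and let $S_j,S_j'$ be the column sums. Let $j^*$ maximize $S_j$. Put $K=1+k$, $\ell=2\ln(3/\alpha)$ and $g=R+13K\sqrt\ell\,v$.

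For a fixed matrix $y$, concentration of convex Lipschitz functions (Boucheron, Lugosi and Massart 2013, Theorem 6.10) gives
$$\mathbb P_w\Big[\max_j\sum_iw_iy_{ij}>R(y)+\sqrt{8\ell}\,v(y)\Big]\le e^{-\ell}.$$
The rows of $X-X'$ are independent and symmetric. Both $R$ and $v$ are even and subadditive. So, except with probability $e^{-\ell}$,
$$S_{j^*}-S'_{j^*}\le R(X)+R(X')+\sqrt{8\ell}\,\big(v(X)+v(X')\big).$$

The column $j^*$ is independent of $X'$. By Lemma 1(b), $S'_{j^*}\le10K\sqrt\ell\,v(X')$ except with probability $2e^{-\ell}$. Hence
$$\mathbb P[S_{j^*}>g(X)+g(X')]\le3e^{-\ell}.$$
Inequality (2) now removes the unobserved sample:
$$\mathbb P[S_{j^*}>2g(X)]^2\le6e^{-\ell}\le\alpha^2.$$
Since $26\sqrt2<37$, the stated inequality follows.

*The factor 2.* Fix $B\ge2$. Let $W=B$ with probability $p$. Otherwise let $W$ be a Rademacher sign minus $pB/(1-p)$, with $p$ small enough that this shift is at most $1/2$.

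For $\lambda\le1/B$ we have $\mathbb E\psi(\lambda W)=0$. For larger $\lambda$ we have $\mathbb E\psi(\lambda W)\le p$ and $\mathbb E\psi(\lambda W)^2\ge1/(4B^2)$. So $\kappa^-(W)\le k$ for small $p$.

Fill $X$ with i.i.d. copies of $W$. As $m\to\infty$, with probability tending to one some column sums to $nB$. On the other hand, $R\le n(B+2)/2$ and $v\le B\sqrt n$. Taking $B$ and then $n$ large rules out every factor below $2$.

*The dependence on $k$.* Rescale so that $\mathbb E\psi(W)\ge kq$, where $0<q=\mathbb E\psi(W)^2\le k^{-2}$. Choose $n$ with $1/16\le nq\le1/8$.

By Markov's inequality, with probability at least $7/8$ we have $\sum_i\psi(W_i)^2<1$. In that case nothing is clipped and $\sum_iW_i^2<1$. By Chebyshev's inequality, with probability at least $7/8$ we have $\sum_i\psi(W_i)\ge k/16-1$. ∎

### Proof of Lemma 3

The function $F$ is a seminorm. We have $\sum_ic_{ia}^2\le1$, $|c_{ia}|\le\sqrt h$ and $\sum_i\|\phi_i\|_{V^{-1}}^2\le d$.

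By the sub-Gaussian maximal inequality, the expectation in $F(e)$ is at most $\sqrt{2\ln(2A)}\,\|e\|_\infty$. By Cauchy–Schwarz it is also at most $(\sum_ie_i^2\|\phi_i\|^2_{V^{-1}})^{1/2}$. Therefore
$$F(e)\le\min\{\Gamma\|e\|_\infty,\ (2+\beta)\sqrt h\,\|e\|_2\}.\tag{7}$$

Let $N=\max_a|x_a^\top(\hat\theta-\theta_*)|/\|x_a\|_{V^{-1}}$. We have
$$\hat\theta-\theta_*=V^{-1}\sum_i\phi_i\epsilon_i-hV^{-1}\theta_*,\qquad h\|\theta_*\|_{V^{-1}}\le\sqrt h.$$
Apply Theorem 5 to the $2A$ columns $(\pm c_{ia}\epsilon_i)_i$. With probability at least $1-\alpha$, we get $N\le F(\epsilon)+\sqrt h$.

Each $\phi_i$ is a multiple of a feature, so $\|\hat\epsilon-\epsilon\|_\infty\le\sqrt h\,N$. By (7), $|F(\hat\epsilon)-F(\epsilon)|\le N/2$. It follows that $N\le\rho$, and that
$$\rho\le2F(\epsilon)+N+2\sqrt h\le3F(\epsilon)+3\sqrt h.$$
Another application of (7) finishes the proof. ∎

### Proof of Theorem 6

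*Validity.* Fix a layer $\ell$ and condition on the complete records of the earlier layers. These determine which rounds reach layer $\ell$, and with which set $\mathcal B$. Whether such a round is recorded in layer $\ell$ then depends only on $V_\ell$. The radius $\rho_\ell$ affects only later layers. Thus the times, arms and weights in layer $\ell$ are determined.

The event that the earlier layers read exactly a given set of arm–time pairs depends only on the noise at those pairs. So all other noise variables remain independent, with their original laws.

Each recorded vector has squared $V_\ell^{-1}$-norm equal to $h_\ell$ just before insertion, and this norm can only decrease. Lemma 3 therefore applies to every prefix of every layer. By a union bound, all its conclusions hold with probability at least $1-\delta$.

On this event the best available arm is never deleted. Every arm that survives layer $\ell$ has gap at most $4\rho_\ell\sqrt{h_\ell}$.

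*Counting.* Put $\Lambda=\ln(1+T/h_H)$. Each record multiplies $\det V_\ell$ by $1+h_\ell$, and $V_\ell\preceq(h_\ell+T)I$. So layer $\ell$ holds at most $2d\Lambda/h_\ell$ records. In particular, the rounds recorded in layer $0$ cost at most $16d\Lambda\Gamma^2$.

The number of rounds for which $\ell$ is the last layer passed is at most $\min\{T,8d\Lambda/h_\ell\}$. For $\ell<H$ this follows from the size of layer $\ell+1$. For $\ell=H$ it follows from $T\le1/h_H$. By Lemma 3, these rounds cost at most
$$96d\Lambda+\min\Big\{12\Gamma\sqrt{8d\Lambda T}\,\max_t|W_{a_t,t}|,\ \ 96d\Lambda(2+\beta)\Big(\sum_tW_{a_t,t}^2\Big)^{1/2}\Big\}.$$
Summing over the $H+1$ layers proves the theorem. ∎
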